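# Convergence of the reformulation-linearization hierarchy for set partitioning problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherali and Lee specialized the reformulation-linearization hierarchy to the set partitioning polytope and showed that it is exact at level $\alpha$, the independence number of the intersection graph. We prove that, for a problem with $m$ rows, it is exact at level $\min\{\alpha,\lfloor (m-1)/2\rfloor\}$, and that this is best possible for every $m\ge3$ and $1\le\alpha\le m$. Moreover, level $\delta$ implies every inequality that is valid for some $2\delta+2$ rows. We then bound the worst-case integrality gap at the levels $\delta\ge1$ for two classes of problems, when $K=m/\delta$ is sufficiently large. For nonnegative costs and columns closed under taking subsets at no extra cost, the gap is $\ln K-\Theta(\ln\ln K)$. For set packing problems written with slack columns, it lies between $\Omega(\sqrt{K/\ln K})$ and $1+\frac12\sqrt K$.

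*Keywords:* Reformulation-linearization technique; Set partitioning polytope; Convex hull; Valid inequalities; Integrality gap

## 1. Introduction

Given an $m\times n$ zero–one matrix $A$, consider the set partitioning problem

$$\text{SP: Minimize }\{cx:\ Ax=\mathbf 1,\ x\in\{0,1\}^n\}.$$

We assume that SP is feasible and that no row or column of $A$ is zero. Models of this kind arise in crew scheduling, routing and districting, where the success of an exact method depends on the strength of its linear relaxation.

Sherali and Lee [18] applied the reformulation-linearization technique (RLT) of Sherali and Adams [17] to SP. They showed that the first two levels subsume several inequalities of Balas [2], and that the convex hull is reached at level $\alpha(G)$, where $G$ is the intersection graph of the columns. This number equals $m$ whenever every row has a slack column. Wainwright and Jordan [20] and Bienstock and Muñoz [3] obtained exact formulations from tree decompositions, but their widths count variables and so grow with the length of a row. More recently, Hof and Walter [12] proved that the first RLT level dominates the disjunction given by one partitioning equation. Our conditioning argument extends that observation to several rows.

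Earlier work on intermediate levels mostly concerns inequality formulations. For set covering, Chlamtáč, Friggstad and Georgiou [5] showed that a gap of $(1-\varepsilon)\ln m$ survives linearly many RLT levels. They also obtained the ratio $\ln(m/\delta)+O(1)$ from $\delta$ Lovász–Schrijver rounds after adding an objective cutoff, following the algorithmic trade-off of Cygan, Kowalik and Wykurz [7]. For packing sets of size $k$, Chan and Lau [4] gave RLT gaps of $k-2$. Hajiaghayi and Mittal [11] recently obtained a relaxation with gap $k/4+O(\sqrt k)$ for unit weights. We know of no earlier determination of the worst-case exact level for SP in terms of $m$, or of nearly matching gap bounds for its hierarchy in terms of $m$ and $\delta$.

The paper is arranged as follows. After fixing notation in Section 2, we prove our main result, Proposition 3, in Section 3. It replaces $\alpha(G)$ by $\min\{\alpha(G),\lfloor(m-1)/2\rfloor\}$ and shows that no better bound in these two parameters exists. Section 4 enlarges the classes of inequalities known to be implied by the low levels. Sections 5 and 6 bound the gap at intermediate levels, from above and from below, for covering and packing problems in partitioning form. For large $m/\delta$, the bounds agree in their leading term for covering, and within a factor $O(\sqrt{\ln(m/\delta)})$ for packing. Section 7 states what remains open.

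## 2. Notation for rows, columns and relaxations

We use the following notation, largely that of [18].

- $M$, $N$: the sets of rows and of columns.
- $N_i$: the columns having a 1 in row $i$. For $T\subseteq M$, $N(T)=\bigcup_{i\in T}N_i$.
- $M_j$: the rows *covered* by column $j$, also called its support. We write $s_j=|M_j|$.
- $G$: the graph on $N$ joining two columns that cover a common row. A set of columns is *stable* if it is stable in $G$.
- $\mathrm{SPP}(R)$: the convex hull of the binary vectors that satisfy the rows in $R\subseteq M$. We write $\mathrm{SPP}=\mathrm{SPP}(M)$.
- $\nu(\cdot)$: the optimal value of a problem or relaxation.

The relaxation $\mathrm{SPP}_\delta$ has a variable $w_J\ge0$ for each $J\subseteq N$ with $|J|\le\delta+1$, where $w_\emptyset=1$ and $w_{\{j\}}=x_j$. Its constraints are

$$\sum_{j\in N_i}w_{J\cup\{j\}}=w_J\qquad\forall i\in M,\ \forall J\subseteq N,\ |J|\le\delta. \tag{1}$$

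By Proposition 1 of [18], this is the RLT relaxation at level $\delta$. Its projection onto the $x$-space is denoted by $\mathrm{SPP}_{P\delta}$, and contains SPP.

By (1), $w_{J\cup\{j\}}\le w_J$. Also, $w_J=0$ unless $J$ is stable. Indeed, if $j,k\in J\cap N_i$ are distinct, then (1) for $J-\{k\}$ has both $w_{J-\{k\}}$ and $w_J$ on its left-hand side.

## 3. The level at which the hierarchy reaches the set partitioning polytope

We first show that a feasible $w$ describes a true distribution on all the columns that meet any $\delta+1$ rows, however many such columns there are.

For $T\subseteq M$ and a stable set $I$, let $\Pi(T,I)$ be the family of stable sets $J$ that cover $T$ and satisfy $I\subseteq J\subseteq I\cup N(T)$. Put $\Pi(T)=\Pi(T,\emptyset)$. Let $r(T,I)$ be the number of rows of $T$ not covered by $I$. Each member of $\Pi(T,I)$ has at most $|I|+r(T,I)$ columns.

**Proposition 1.** *Let $w\in\mathrm{SPP}_\delta$ and $T\subseteq M$.*

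(a) *Let $I$ be stable. If $|I|+r(T,I)\le\delta+1$, or if $\delta\ge\alpha(G)$, then $w_I=\sum_{J\in\Pi(T,I)}w_J$.*

(b) *If $|T|\le\delta+1$, there is a random set $X_T\in\Pi(T)$ with $\Pr(X_T=J)=w_J$. It satisfies $\Pr(I\subseteq X_T)=w_I$ for every stable $I\subseteq N(T)$.*

(c) *Let $|T|\le\delta$. For $J\in\Pi(T)$ with $w_J>0$, put $x^J_j=w_{J\cup\{j\}}/w_J$. Then $x^J\in\mathrm{SPP}_{P(\delta-|T|)}$. It equals 1 on $J$ and 0 on the neighbors of $J$ in $G$, and $x=\mathbb E\,x^{X_T}$.*

**Proof.** (a) We use induction on $r(T,I)$. If this is zero, then $\Pi(T,I)=\{I\}$. Otherwise, choose a row $i\in T$ not covered by $I$. Under either hypothesis $|I|\le\delta$, so (1) gives $w_I=\sum_j w_{I\cup\{j\}}$, summed over the $j\in N_i$ for which $I\cup\{j\}$ is stable. The induction hypothesis applies to each of these sets. Every member of $\Pi(T,I)$ contains exactly one column of $N_i$, so the families $\Pi(T,I\cup\{j\})$ partition $\Pi(T,I)$. This proves (a).

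(b) Taking $I=\emptyset$ in (a) shows that the probabilities sum to one. A stable $I\subseteq N(T)$ covers at least $|I|$ rows of $T$, so $|I|+r(T,I)\le|T|$ and (a) applies to it as well.

(c) Since $|J|\le|T|$, the numbers $w_{I\cup J}/w_J$ satisfy (1) at level $\delta-|T|$. The stated zeros and ones are immediate.

For $j\in N(T)$, the value $x^J_j$ indicates whether $j\in J$, and (b) gives $\mathbb E\,x_j^{X_T}=x_j$. For $j\notin N(T)$, part (a) with $I=\{j\}$ gives $x_j=\sum_{J\in\Pi(T)}w_{J\cup\{j\}}$. The terms with $w_J=0$ vanish, so this sum is $\mathbb E\,x_j^{X_T}$. □

We next join these distributions. A *decomposition of width $\eta$* of $R\subseteq M$ is a tree whose vertices $t$ carry sets $T_t\subseteq M$ and $B_t\subseteq N(T_t)$, with $|T_t|\le\eta$, such that

1. for each column $j$, the vertices $t$ with $j\in B_t$ form a possibly empty subtree;
2. for each $i\in R$, some $B_t$ contains $N_i$.

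For $R=M$, this is a generalized hypertree decomposition [9] of the hypergraph with edges $N_i$. The sampling step below is the usual junction tree construction, as in [20]. Proposition 1 allows us to pay for the rows in $T_t$ rather than the columns in $B_t$.

**Proposition 2.** *If $R\subseteq M$ has a decomposition of width $\delta+1$, then $\mathrm{SPP}_{P\delta}\subseteq\mathrm{SPP}(R)$. In particular, this holds whenever $|R|\le2\delta+2$.*

**Proof.** Let $w\in\mathrm{SPP}_\delta$ and $Y_t=X_{T_t}\cap B_t$. For $I\subseteq B_t$, the probability that $I\subseteq Y_t$ is $w_I$ if $I$ is stable, and zero otherwise. By inclusion–exclusion, $Y_s\cap B_t$ and $Y_t\cap B_s$ therefore have the same distribution for any two vertices $s,t$.

Root the tree and sample $Y_t$ at the root. For each child $t$ of a sampled vertex $s$, sample $Y_t$ conditionally on agreeing with $Y_s$ on $B_s\cap B_t$. Each $Y_t$ then has its prescribed distribution. By condition 1, there is a single set $X$ with $X\cap B_t=Y_t$ for all $t$. Put each column $j$ that lies in no $B_t$ into $X$ with probability $x_j$. Then $\Pr(j\in X)=x_j$ for all $j\in N$.

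Let $i\in R$ and $N_i\subseteq B_t$. Since $Y_t$ is stable, $|X\cap N_i|\le1$. Its expectation is $\sum_{j\in N_i}x_j=1$, so $|X\cap N_i|=1$ with probability one. Hence $x\in\mathrm{SPP}(R)$.

If $|R|\le2\delta+2$, split $R$ into sets $T_1,T_2$ of at most $\delta+1$ rows each, and use two adjacent vertices with $B_t=N(T_t)$. □

We can now determine the worst-case level. The fractional solution in part (b) is the familiar one for an odd clique (see Grigoriev [10] and Mathieu and Sinclair [15]).

**Proposition 3.** (a) *Every problem SP with $m$ rows satisfies*

$$\mathrm{SPP}_{P\delta}=\mathrm{SPP}\qquad\text{for all }\ \delta\ge\min\left\{\alpha(G),\left\lfloor\frac{m-1}{2}\right\rfloor\right\}. \tag{2}$$

*Equality also holds whenever $M$ has a decomposition of width $\delta+1$.*

(b) *Let $m\ge3$, $1\le\alpha\le m$ and $d=\min\{\alpha,\lfloor(m-1)/2\rfloor\}$. There is a feasible problem SP with $m$ rows, $\operatorname{rank}(A)=m<n$, $G$ connected and $\alpha(G)=\alpha$, for which $\mathrm{SPP}_{P(d-1)}\ne\mathrm{SPP}$.*

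**Proof.** (a) If $\delta\ge\lfloor(m-1)/2\rfloor$, then $m\le2\delta+2$, and Proposition 2 applies with $R=M$. It also gives the last assertion. If $\delta\ge\alpha(G)$, which is the case treated in [18], then Proposition 1(a) with $T=M$ shows that $w$ is a distribution on the partitions $\Pi(M)$ with mean $x$.

(b) Divide $M$ into $2d+1$ nonempty groups. Take a *pair column* for the union of each two groups, a column with support $M$, and columns with supports $M-\{i\}$ for all $i\in M$. These last $m$ columns are linearly independent. The column with support $M$ makes SP feasible and $G$ connected.

Every column other than a pair column meets all the columns, so the independence number is $d$. If $\alpha>d$, add unit columns one at a time. Each raises the independence number by at most one, and all of them together raise it to $m$. We can therefore stop when it equals $\alpha$.

For a stable set $J$ of $t\le d$ pair columns, put

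$$w_J=\prod_{u=0}^{t-1}\frac1{2d-2u},$$

and put $w_J=0$ for all other $J$. Consider (1) for a stable set $J$ of $t\le d-1$ pair columns. If $J$ covers row $i$, the only nonzero term on the left is $w_J$. Otherwise there are $2d-2t$ nonzero terms, each equal to $w_J/(2d-2t)$. For all other $J$, both sides vanish. Thus $w\in\mathrm{SPP}_{d-1}$.

The sum of $x_j$ over the pair columns is $\binom{2d+1}{2}/(2d)=d+\frac12$. On SPP this sum is at most $d$, so $x\notin\mathrm{SPP}$. □

**Example 1.** Let $A$ consist of the five unit columns and the ten columns with two ones in five rows. Here $\alpha(G)=5$, whereas (2) gives exactness at level 2. Level 1 is not exact. It admits $x_j=1/4$ on the ten pair columns, with $w_J=1/8$ on any two disjoint ones. More generally, every set packing problem written with slack columns has $\alpha(G)=m$, so (2) more than halves the level given in [18].

## 4. Valid inequalities implied by the lower levels

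By Proposition 2, $\mathrm{SPP}_1$ implies all inequalities that are valid for the binary solutions of any four rows. Likewise, $\mathrm{SPP}_2$ implies all those valid for any six rows. For instance, level $\delta$ implies the subset-row inequalities of Jepsen et al. [13],

$$\sum_{j\in N}\left\lfloor\frac{|M_j\cap R|}{p}\right\rfloor x_j\le\left\lfloor\frac{|R|}{p}\right\rfloor,$$

for all integers $p\ge1$ and all $|R|\le2\delta+2$. Proposition 3(b) with $m=\alpha=2\delta+3$ shows that Proposition 2 fails for $2\delta+3$ rows.

Balas' elementary inequalities also follow. Let $L(k)$ be the set of columns that share no row with column $k$. Let $i\notin M_k$, and let $T$ consist of $i$ and one row of $M_k$. Whenever $X_T$ contains $k$, it contains a column of $N_i\cap L(k)$. Taking expectations gives $x_k\le\sum_{j\in N_i\cap L(k)}x_j$ at level 1, which is Proposition 2 of [18].

Now consider Balas' composition rule. Let $S_k\subseteq L(k)$ and $S_h\subseteq L(h)$, with $h\in S_k$ and $k\notin S_h$. From

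$$x_k\le\sum_{j\in S_k}x_j\qquad\text{and}\qquad x_h\le\sum_{j\in S_h}x_j, \tag{3}$$

the rule derives

$$x_k\le\sum_{j\in S}x_j,\qquad S=(S_k-\{h\})\cup(S_h\cap L(k)). \tag{4}$$

For general parents (3), the RLT derivation of (4) in [18] uses factors of degree $|S_k\cap S_h|+2$. The dependence on the overlap can be removed.

**Proposition 4.** *If both inequalities (3) hold on $\mathrm{SPP}_{P\delta}$, then (4) holds on $\mathrm{SPP}_{P(\delta+2)}$. If instead (3) is appended to SP before the RLT is applied, then (4) holds at level 2.*

**Proof.** Let $T$ consist of one row of $M_k$ and one row of $M_h$. By Proposition 1(c), it suffices to verify (4) for each $x^J$. These points satisfy (3). In the first case, this is because they lie in $\mathrm{SPP}_{P\delta}$. In the second, it is because $|J|\le2$, so the products of (3) with $\prod_{j\in J}x_j$ are available.

Both $x^J_k$ and $x^J_h$ are binary. If $x^J_k=0$, then (4) is trivial. If $x^J_k=1$ and $x^J_h=0$, it follows from the first inequality in (3). If both equal 1, then $k\in J$, so $x^J$ vanishes on $S_h-L(k)$, and (4) follows from the second inequality in (3). □

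## 5. Upper bounds on the gap at intermediate levels

For arbitrary nonnegative costs, no finite ratio can be guaranteed below the level in (2). In the instance of Proposition 3(b), give the pair columns cost 0 and all others cost 1. Then $\nu(\mathrm{SPP}_{d-1})=0$ and $\nu(\mathrm{SP})\ge1$. We therefore consider two standard classes.

- SP is of *covering type* if $c\ge0$ and every nonempty subset of each $M_j$ is the support of a column of cost at most $c_j$. Any cover can then be trimmed to a partition at no extra cost. The gap is $\nu(\mathrm{SP})/\nu(\mathrm{SPP}_\delta)$.
- SP is of *packing type* if we maximize $px$ with $p\ge0$, and every row has a unit column of profit zero. Any stable set can then be completed to a partition. The gap is $\nu(\mathrm{SPP}_\delta)/\nu(\mathrm{SP})$.

Let $g_{\rm cov}(m,\delta)$ and $g_{\rm pack}(m,\delta)$ be the suprema of these gaps over the instances with at most $m$ rows and $\nu(\mathrm{SP})>0$.

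Our rounding conditions on randomly chosen rows and then applies a known rounding to the remainder. For covering, this is the greedy method of Chvátal [6]. For packing, it is the method of exponential clocks, as used by Anegg, Angelidakis and Zenklusen [1].

**Proposition 5.** *Let $1\le\delta\le m$ and $K=m/\delta$, and let $y>0$ solve $ye^{y+1}=K$. Then*

$$g_{\rm cov}(m,\delta)\le1+y,\qquad g_{\rm pack}(m,\delta)\le1+\tfrac12\sqrt K.$$

*Here $1+y=\ln K-\ln\ln K+o(1)$ as $K\to\infty$.*

**Proof.** Let $w\in\mathrm{SPP}_\delta$. Form $T$ by drawing $\delta$ rows uniformly and independently. With $u_j=s_j/K$, we have

$$\theta_j:=\Pr(j\notin N(T))\le e^{-u_j}\le\frac1{1+u_j}.$$

Next draw $J=X_T$, and let $x'$ be the restriction of $x^J$ to the columns outside $N(T)$. By Proposition 1(c), $x'$ is a fractional partition of the rows not covered by $J$, and its support meets no column of $J$. Given $T$, a column $j\in N(T)$ belongs to $J$ with probability $x_j$, and a column $j\notin N(T)$ has $\mathbb E\,x'_j=x_j$.

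*Covering.* Chvátal [6] proved that, for any fractional cover $x'$, the greedy cover costs at most $\sum_jH(s_j)c_jx'_j$, where $H(s)\le1+\ln s$ is the $s$th harmonic number. Apply this to the remaining rows and add $J$. The expected total cost is at most

$$\sum_j c_jx_j(1+\theta_j\ln s_j).$$

Since $\ln K=\ln y+y+1$ and $\ln(u_jy)\le u_jy-1$, we have $\ln s_j=\ln K+\ln u_j\le y(1+u_j)$. Hence $\theta_j\ln s_j\le y$, which gives the first bound. The estimate for $y$ follows from $1+y=\ln K-\ln y$.

*Packing.* Give each column with $x'_j>0$ an independent exponential clock of rate $x'_j$. Keep the column if its clock rings before those of all its neighbors. A column $j$ and its neighbors have total rate at most $s_j$, so $j$ is kept with probability at least $x'_j/s_j$.

The kept columns together with $J$ form a stable set. It contains $j$ with probability at least

$$x_j\left(1-\theta_j+\frac{\theta_j}{s_j}\right)\ge x_j\,\frac{u_j+1/s_j}{1+u_j}.$$

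Since $u_j+1/s_j\ge2/\sqrt K$, this is at least $x_j/(1+\frac12\sqrt K)$, which gives the second bound. □

## 6. A family of instances with large gaps

We now show that Proposition 5 is nearly best possible. We start from a linear system that appears consistent on all small sets of variables, using the method of Grigoriev [10], Schoenebeck [16] and Tulsiani [19]. We convert it to a set system by means of Feige's partition systems [8] for covering, and the affine plane gadget of Lee, Svensson and Thiery [14] for packing. The construction must satisfy the equations (1) exactly, and its number of rows must be linear in $\delta$ with a small factor.

Given integers $\delta\ge1$ and $\rho,d\ge2$, put

$$D=\delta+1,\quad h=4\lceil\log_2(256\,d\rho)\rceil,\quad k=\rho h,\quad r=4\rho D,\quad n_0=25\rho r,\quad C=dn_0.$$

Let $q\ge k$ be a prime, and let $\mathbb F$ be the field of order $q$. Let $W\subseteq\mathbb F^k$ consist of the evaluations of the polynomials of degree less than $h$ at $k$ distinct points. Any $h$ coordinates of a word of $W$ can be prescribed. Hence every nonzero vector of $W^\perp$ has more than $h$ nonzero entries.

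We use $C$ *tests* $\tau$ and a set $V$ of $kn_0$ *nodes*. Each test has an ordered *scope* $V_\tau$ of $k$ nodes. Given *shifts* $b_\tau\in\mathbb F^{V_\tau}$, the *admissible labelings* of $\tau$ are the members of $Z_\tau=b_\tau+W$.

**Proposition 6.** *The scopes can be chosen so that every node lies in exactly $d$ of them and the following holds for all shifts. There are distributions $\mu_U$ on $\mathbb F^U$, for $U\subseteq V$ with $|U|\le kD$, such that*

(a) *$\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subseteq U$;*

(b) *$\mu_{V_\tau}$ is supported on $Z_\tau$ for every test $\tau$.*

**Proof.** Take $k$ independent, uniformly random partitions of the tests into $n_0$ classes of size $d$. The nodes are these classes, and $V_\tau$ consists of the $k$ classes containing $\tau$. We claim that, with positive probability,

$$\text{the scopes of any } t \text{ tests},\ 1\le t\le r,\ \text{contain more than } kt-ht/4 \text{ nodes.} \tag{5}$$

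Fix $t$ tests and reveal their classes one at a time. Suppose that $i<t$ of them have been placed in a given partition. The next one falls in a class already seen with conditional probability at most $i(d-1)/(C-i)\le t/n_0$. Thus at least $ht/4$ repetitions occur with probability at most

$$\binom{kt}{ht/4}\left(\frac t{n_0}\right)^{ht/4}\le\left(\frac{4e\rho t}{n_0}\right)^{ht/4}\le\left(\frac t{2r}\right)^{ht/4}.$$

There are at most $(25e\,d\rho\,r/t)^t$ sets of $t$ tests. So (5) fails with probability at most

$$\sum_{t\ge1}\left(25e\,d\rho\,2^{-h/4}\right)^t\le\sum_{t\ge1}\left(\frac{25e}{256}\right)^t<1.$$

Fix scopes that satisfy (5).

A *combination* is a family $y=(y_\tau)$, where each $y_\tau\in W^\perp$ is regarded as a vector of $\mathbb F^V$ supported on $V_\tau$. Its *length* is the number of nonzero $y_\tau$. Put $\sigma(y)=\sum_\tau y_\tau$ and $\beta(y)=\sum_\tau y_\tau\cdot b_\tau$.

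Suppose that $y$ has length $t$ with $1\le t\le r$. Its vectors have more than $ht$ nonzero entries in total. By (5), fewer than $ht/2$ of these entries are at nodes that lie in two or more of the $t$ scopes. Therefore

$$\sigma(y)\text{ has more than } ht/2\text{ nonzero entries.} \tag{6}$$

For $|U|\le kD$, let $Y_U$ be the set of combinations of length at most $r$ with $\sigma(y)$ supported on $U$. By (6), each member has length less than $2kD/h=r/2$. Hence $Y_U$ is a vector space, and by (6) the map $\sigma$ is injective on it. The system

$$\sigma(y)\cdot\zeta=\beta(y)\qquad\forall y\in Y_U$$

therefore has a solution $\zeta\in\mathbb F^U$. Let $\mu_U$ be uniform on its solutions.

Since $Y_U$ is a vector space, the linear equations valid for all solutions are exactly those of the system. Those that involve only the nodes of $U'\subseteq U$ are exactly the equations of $Y_{U'}$. Thus the solution space for $U$ projects onto that for $U'$, and the uniform distribution projects to the uniform one. This proves (a).

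Finally, $Y_{V_\tau}$ contains every combination in which only $y_\tau$ is nonzero. Its equations force $\zeta-b_\tau\in W$, which proves (b). □

Now let $\Omega$ be a finite set equipped with surjections $\pi_a:\Omega\to\{1,\dots,d\}$, one for each $a\in\mathbb F$. At each node $v$, number the tests whose scopes contain $v$ as $\iota(v,\tau)=1,\dots,d$. The set of rows is $V\times\Omega$. For each test $\tau$ and each $z\in Z_\tau$, introduce a *main column* $(\tau,z)$ with support

$$\{(v,\omega):\ v\in V_\tau,\ \pi_{z_v}(\omega)=\iota(v,\tau)\}.$$

**Proposition 7.** *For any shifts, and whatever further columns are added, $\mathrm{SPP}_\delta$ contains a point whose $x$-part is supported on the main columns and has sum $C$.*

**Proof.** Let $J$ be a set of at most $D$ main columns. Say that $\zeta$ *agrees with* $J$ if it restricts to $z$ on $V_\tau$ for every $(\tau,z)\in J$. Let $w_J$ be the probability of this event under $\mu_U$, where $U$ is any set of at most $kD$ nodes containing these scopes. By Proposition 6(a), the choice of $U$ is immaterial. Put $w_J=0$ if $J$ contains any other column, in which case both sides of (1) vanish.

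Fix a set $J$ of at most $\delta$ main columns, a row $(v,\omega)$, and a test $\tau$ with $v\in V_\tau$. By Proposition 6, the columns of $\tau$ contribute

$$\Pr\big(\zeta\text{ agrees with }J\text{ and }\pi_{\zeta_v}(\omega)=\iota(v,\tau)\big)$$

to the left-hand side of (1). This probability can be computed on the scopes of $J$ together with $v$, a set that does not depend on $\tau$. Summing over the $d$ tests at $v$ gives $w_J$, so (1) holds. Finally, $\sum_{z\in Z_\tau}x_{(\tau,z)}=1$ for each of the $C$ tests. □

It remains to choose $\Omega$ and the shifts so that every integer solution is poor.

**Proposition 8.** *There are absolute constants $K_0$ and $c_0>0$ such that, whenever $\delta\ge1$ and $K=m/\delta\ge K_0$,*

$$g_{\rm pack}(m,\delta)\ge c_0\sqrt{K/\ln K},\qquad g_{\rm cov}(m,\delta)\ge\ln K-32\ln\ln K.$$

**Proof.** (a) *Packing.* Take $\rho=2$ and $d=q$, where $q$ is a prime large enough that $k=8\lceil\log_2(512q)\rceil\le q$. Identify $\{1,\dots,d\}$ with $\mathbb F$, and let $\Omega=\mathbb F^2$ and $\pi_a(s,t)=t-as$. Give the main columns profit 1, and add all unit columns with profit 0. By Proposition 7, $\nu(\mathrm{SPP}_\delta)\ge qn_0$.

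Lines of different slopes meet, so two main columns that give different labels to a common node share a row. A stable set of main columns thus belongs to distinct tests, and extends to one labeling $\zeta\in\mathbb F^V$ that is admissible at all of them.

Choose the shifts uniformly and independently. A fixed $\zeta$ is then admissible at each test independently with probability $q^{h-k}=q^{-h}$. The probability that some $\zeta$ is admissible at $4n_0$ tests is at most

$$q^{2hn_0}\binom{qn_0}{4n_0}q^{-4hn_0}\le q^{(4-2h)n_0}<1.$$

For suitable shifts, therefore, $\nu(\mathrm{SP})<4n_0$ and the gap exceeds $q/4$.

The number of rows is $kn_0q^2=O(\delta q^2\ln q)$. For large $K$, Bertrand's postulate gives a prime $q$ of order $\sqrt{K/\ln K}$ for which this is at most $m$. This proves the first bound.

(b) *Covering.* Let $L\ge2$ be an integer. Take $\rho=8L^2$, $d=512L^7$, and a prime $q$ between $(120L^8)^2$ and twice that number. Then $k\le480L^3\le q$.

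*Choice of $\Omega$.* A *selection* is a family of sets $P_a\subseteq\{1,\dots,d\}$, $a\in\mathbb F$. It *covers* $\Omega$ if each $\omega\in\Omega$ has $\pi_a(\omega)\in P_a$ for some $a$. We require that

$$\prod_{a\in\mathbb F}\left(1-\frac{|P_a|}{d}\right)<e^{-L-3}\quad\text{for every selection that covers }\Omega. \tag{7}$$

Take $\lceil qd\,e^{L+3}\rceil$ points, with all the values $\pi_a(\omega)$ uniform and independent. A selection whose product is at least $e^{-L-3}$ covers these points with probability at most $e^{-qd}$. There are only $2^{qd}$ selections, so (7) holds for some choice. Adding $d$ points to make all the maps surjective preserves (7).

*Choice of the shifts.* A *list system* assigns to each node $v$ a set $\Lambda_v\subseteq\mathbb F$ of at most $L^2$ labels. Call a test $\tau$ *bad* for it if some $z\in Z_\tau$ has $z_v\in\Lambda_v$ at $2h$ or more nodes.

Choose the shifts uniformly and independently. For each of the $q^h$ words of $W$, its sum with $b_\tau$ is uniform. Thus, for a fixed list system, the tests are bad independently, each with probability at most

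$$q^h\binom{k}{2h}\left(\frac{L^2}{q}\right)^{2h}\le\left(\frac{(4eL^4)^2}{q}\right)^h\le q^{-h/2}.$$

There are at most $(q+1)^{L^2kn_0}\le q^{16L^4hn_0}$ list systems. Put $t=C/(4L^3)=128L^4n_0$. Then $\binom Ct\le(4eL^3)^t\le q^{ht/4}$. The probability that some list system has $t$ bad tests is therefore at most $q^{16L^4hn_0-ht/4}<1$. Fix shifts for which every list system has fewer than $C/(4L^3)$ bad tests.

*The instance.* Take the main columns and all nonempty subsets of their supports, each at cost 1. This problem is of covering type, and $\nu(\mathrm{SPP}_\delta)\le C$ by Proposition 7. Suppose that $\nu(\mathrm{SP})\le(L-1)C$. Enlarging the columns of an optimal partition gives a cover $\mathcal J$ by at most $(L-1)C$ main columns. Define

$$P_{v,a}=\{\iota(v,\tau):\ v\in V_\tau\text{ and }z_v=a\text{ for some }(\tau,z)\in\mathcal J\},\qquad f_{v,a}=|P_{v,a}|/d.$$

At every node $v$, the selection $(P_{v,a})_a$ covers $\Omega$. Moreover,

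$$\sum_{v,a}f_{v,a}\le k(L-1)C/d=(L-1)|V|.$$

Call $v$ *light* if $\sum_af_{v,a}\le L$. By the last inequality, at least $|V|/L$ nodes are light. Let $\Lambda_v=\{a:f_{v,a}>1/L\}$ for light $v$, and $\Lambda_v=\emptyset$ otherwise. This is a list system.

Every light node satisfies $\sum_{a\in\Lambda_v}f_{v,a}>1/2$. Otherwise, using $1-f\ge\exp(-fL/(L-1))$ for $0\le f\le1/L$, we would obtain

$$\prod_a(1-f_{v,a})\ge\tfrac12\exp\left(-\frac{L^2}{L-1}\right)\ge e^{-L-3},$$

contrary to (7). Consequently,

$$Q:=\sum_v\sum_{a\in\Lambda_v}|P_{v,a}|>\frac{|V|}{L}\cdot\frac d2=\frac{kC}{2L}. \tag{8}$$

On the other hand, $Q$ counts the triples $(\tau,v,a)$ such that $a\in\Lambda_v$ and $z_v=a$ for some $(\tau,z)\in\mathcal J$. A bad test accounts for at most $kL^2$ triples. A column of $\mathcal J$ whose test is not bad accounts for at most $2h$. Hence

$$Q\le kL^2\cdot\frac{C}{4L^3}+2hLC=\frac{kC}{4L}+\frac{kC}{4L},$$

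which contradicts (8). The gap therefore exceeds $L-1$.

The number of rows is $kn_0|\Omega|=O(\delta L^{30}e^L)$. For large $K$, this is at most $m$ when $L=\lfloor\ln K-31\ln\ln K\rfloor$, and then $L-1\ge\ln K-32\ln\ln K$. This proves the second bound. □

Propositions 5 and 8 together give $g_{\rm cov}(m,\delta)=\ln K-\Theta(\ln\ln K)$ as $K\to\infty$, uniformly over $\delta\ge1$. In particular, for problems of covering type, level $\lceil\varepsilon m\rceil$ has a gap bounded in terms of $\varepsilon$ alone, without an objective cutoff. This does not conflict with the lower bound in [5], which applies the RLT to the covering inequalities and does not introduce the subset columns.

## 7. Summary and conclusions

For set partitioning problems with $m\ge3$ rows and independence number $\alpha$, the worst-case level at which the RLT hierarchy reaches the convex hull is exactly $\min\{\alpha,\lfloor(m-1)/2\rfloor\}$. Level $\delta$ also implies the convex hull of every subsystem of $2\delta+2$ rows, and one application of Balas' composition rule costs at most two further levels.

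For problems of covering or packing type with $\delta\ge1$ and $m/\delta$ large, we have determined the leading term of the covering gap, and the packing gap within a factor $O(\sqrt{\ln(m/\delta)})$. We have not removed this last factor, nor determined the coefficient of $\ln\ln(m/\delta)$ for covering. Both questions remain open.
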